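# No Computable Fixed-Gap Rate Region for Many Correlated Gaussian Sources and One Destination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensors that separately encode jointly Gaussian scalar sources for a single destination, under individual mean-squared distortion constraints. We show that, for one fixed large $N$, no algorithm approximates the rate region within any constant number of bits uniformly over covariances and distortions. More generally, every recursively enumerable family of converse bounds leaves an unbounded gap. The hard instances have positive definite but nearly singular covariances, very small distortions at some sensors, and other sensors that act only as helpers. The proof extracts subspaces from arbitrary codes with bounded excess rate, turns them into a quantum strategy, and applies $\mathrm{MIP}^*=\mathrm{RE}$.

## I. Introduction

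In the sensor reachback problem, many nodes observe correlated data and report to one collector [1]. Butt, Caire and Müller [2] solved it on the linear finite-field networks of [3], for independent messages and for sources that share common bits. They expected a fixed-gap counterpart for Gaussian sources with mean-squared distortion, at least for suitable correlation models. They also identified the obstacle: no general fixed-gap characterization was known even for orthogonal links.

The Gaussian rate region is known exactly for two encoders [4] and for tree-structured many-help-one problems [5]. Maddah-Ali and Tse obtained fixed gaps for certain triples of sources [6]. Structured codes, which go back to Körner and Marton [7], can beat Gaussian quantization and binning [8].

On the negative side, exact questions about network coding and entropy cones are undecidable [9]–[11], even in fixed dimension [12]. The capacity of Gaussian networks is uncomputable [13]. Such results leave the fixed-gap question open. The capacity of Gaussian relay networks, for example, is known within a fixed gap [3].

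We show that the general characterization missing in [2] cannot be given in any computable form. The difficulty is that a constant number of spare bits pays for any well-conditioned change of coordinates on a block. It therefore hides the orthogonality on which quantum strategies depend. We first show that, for suitable sources, every code with bounded excess rate contains a linear structure with controlled angles. We then impose equations under which this control forces approximate unitarity.

## II. Review of the model and of some tools

Let $(X_1,\dots,X_N)$ be zero-mean Gaussian with covariance $\mathbf K$, i.i.d. in time. In a code of length $t$, sensor $i$ maps its block to one of at most $2^{tR_i}$ messages. The destination must estimate $X_i$ with mean-squared error at most $D_i$ per letter. The region $\mathcal R(\mathbf K,\mathbf D)$ is the closure of the set of rate vectors of such codes.

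An *instance* is a rational triple $(\mathbf K,\mathbf D,\mathbf R)$ with $\mathbf K$ positive definite. It is *achievable* if $\mathbf R\in\mathcal R(\mathbf K,\mathbf D)$. We write $\log$ for $\log_2$ and $\mathbf 1$ for the all-ones vector.

We write $\tau$ for the normalized trace and $\|x\|_p=\tau(|x|^p)^{1/p}$. The letter $\mathcal M$ denotes a tracial ultraproduct of complex matrix algebras, and $\mathcal U$ its algebra of affiliated operators. We use the following standard facts (see [14] for $\mathcal U$).

- A nonzero corner $P\mathcal MP$, with renormalized trace, is again such an ultraproduct. Finite partitions of unity into projections lift to matrices.
- The ring $\mathcal U$ is von Neumann regular. The map $P\mapsto P\mathcal U$ takes joins and meets of projections to sums and intersections. The trace $\operatorname{rk}x$ of the range projection obeys the usual rules of matrix rank.
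- The singular numbers satisfy $\mu_{\theta+\theta'}(xy)\le\mu_\theta(x)\mu_{\theta'}(y)$, and the analogous inequality for sums. A sequence tends to zero *in measure* if $\mu_\theta\to0$ for every $\theta>0$.
- The *height* $\operatorname{ht}x=\tau\log^+|x|=\int_0^1\log^+\mu_\theta(x)\,d\theta$ satisfies $\operatorname{ht}(xy)\le\operatorname{ht}x+\operatorname{ht}y$. The operators of finite height form a $*$-algebra.

Let $F$ be an integer polynomial in noncommuting variables $g_1,\dots,g_4$. Call $F$ *solvable* if it vanishes at some real symmetric orthogonal matrices. Call it *approximately solvable* if $\inf\|F(g)\|_2=0$ over Hermitian unitary matrices of all sizes.

**Lemma 1.** From a Turing machine one can compute an $F$ that is solvable if the machine halts, and is not approximately solvable otherwise.

*Proof.* Ji et al. [15] compute a game with the following properties. If the machine halts, there are finite-dimensional projective measurements $\{E^x_a\}_a$ with $E^x_aE^y_b=0$ whenever $(a,b)$ loses on a question pair $(x,y)$ that is asked. Otherwise the entangled value is at most $1/2$. In that case no such measurements exist in any $\mathcal M$, since their lifts, used on maximally entangled states, would give value $1$.

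Write these conditions, including $\sum_aE_a^x=1$, as equations $f(u_0,\dots,u_{k-1})=0$ in the involutions $1-2E^x_a$. Put $S=g_2g_1$, $e=(1-g_3)/2$ and $U_i=S^{-i}g_4S^i$, and consider
$$U_ie=eU_i,\qquad e\,f(U_0,\dots,U_{k-1})=0,\qquad \textstyle\sum_{i<k}S^ieS^{-i}=1 .$$
A solution by Hermitian unitaries in $\mathcal M$ solves the game equations in $e\mathcal Me\ne0$.

Conversely, given matrices $u_i$, take blocks indexed by $\mathbb Z_k$. Let $g_1,g_2$ permute them by $i\mapsto-i$ and $i\mapsto1-i$, let $e$ select block $0$, and let $g_4=\operatorname{diag}(u_i)$. Doubling the size makes these matrices real.

Finally, clear denominators and let $F=\sum\tilde f^*\tilde f$ over the new equations $\tilde f=0$, where $*$ reverses words. ∎

## III. Main result

**Theorem 1.** There is an integer $N$ with the following property. Let $\mathcal B$ be any recursively enumerable set of non-achievable $N$-sensor instances. Then, for every $\gamma$, there is an $N$-sensor instance $(\mathbf K,\mathbf D,\mathbf R)\notin\mathcal B$ with $\mathbf R+\gamma\mathbf 1\notin\mathcal R(\mathbf K,\mathbf D)$.

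In particular, for no $\gamma$ can an algorithm distinguish "$\mathbf R$ is achievable" from "$\mathbf R+\gamma\mathbf 1$ is not achievable." One may also take for $\mathcal B$ all instances refuted in a sound, effectively axiomatized theory. The theorem follows from a reduction proved in Sections IV–VI.

**Theorem 2.** There are an integer $N$, computable rational $N$-sensor data $\mathbf K_s\succ0$, $\mathbf D_s$ and $\rho(F,m)$, and computable integers $c(F)$ with the following properties. Here $s$ ranges over positive integers, $m$ over odd primes, and $L=16^s$.

(a) If $F$ is solvable, then $L\rho(F,m)+c(F)\mathbf 1\in\mathcal R(\mathbf K_s,\mathbf D_s)$ for all $m,s$.

(b) If some $\gamma$ satisfies $L\rho(F,m)+\gamma\mathbf 1\in\mathcal R(\mathbf K_s,\mathbf D_s)$ for all $m,s$, then $F$ is approximately solvable.

*Proof of Theorem 1.* Suppose that the claim fails for $\mathcal B$ and $\gamma$. Given a machine, compute $F$ by Lemma 1 and list the instances $(\mathbf K_s,\mathbf D_s,L\rho(F,m)+c(F)\mathbf 1)$. If the machine halts, none lies in $\mathcal B$, by (a). Otherwise, by (b), one of them remains non-achievable after adding $\gamma\mathbf 1$, and so lies in $\mathcal B$. Thus the non-halting machines are recursively enumerable, a contradiction. ∎

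*Remark.* The converse below uses only that each message $M_i$ is generated from $X_i$ with independent randomness, and that $I(X_i;M_i)\le tR_i$. Both theorems therefore also hold for orthogonal Gaussian links of capacities $R_i$, even with joint source-channel coding.

## IV. A specific source: subspace configurations

A *configuration* is a finite set of indices with constraints $a\le b$ or $a\perp b$ between distinct indices. A *dimension vector* $w$ has entries in $[0,1]$, with $w_a+w_b\le1$ whenever $a\perp b$. Projections $P_l$ *realize* these data if
$$\tau P_l=w_l,\qquad P_a\le P_b\ \text{ for }a\le b,\qquad P_a\wedge P_b=0\ \text{ for }a\perp b .$$
Thus $\perp$ asks only for trivial intersection.

For each index $l$ we add a twin $l'$ of dimension $w_l$, and twins $\bar l,\bar l'$ of dimension $1-w_l$. Twins satisfy $\le$ in both directions, and we require $l\perp\bar l$ and $l'\perp\bar l'$. Every realization extends to these indices by orthogonal complements.

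The source is built from independent standard Gaussians as follows. Each use of the last two rows has its own *target* $T$.

| For each | Sensors observe | Entries of $\rho(w)$ |
|---|---|---|
| index $l$ | $Z_l$ | $w_l$ |
| $a\le b$ and $\lambda\in\{1,2^{-s}\}$ | $T,\quad T+Z_a+\lambda Z_b$ | $1-w_a,\quad w_a$ |
| $a\perp b$ | $T,\quad T+Z_a,\quad T-Z_b$ | $1-w_a-w_b,\quad w_a,\quad w_b$ |

Targets have distortion $4^{-L}$. The other sensors are helpers. They have the vacuous constraint $D_i=4$, and each receives independent additive Gaussian noise of variance $16^{-L}$. This defines $\mathbf K_s\succ0$ and $\mathbf D_s$, independently of $w$.

**Proposition 1.** There is a constant $C$, depending only on the configuration, such that the following hold.

(a) Suppose real matrix projections realize $w$, with $2-P_a-P_b\succeq\eta\in(0,1]$ for $a\perp b$. Then $L\rho(w)+(C+\log\frac1\eta)\mathbf 1$ is achievable for all $s$.

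(b) Suppose $\gamma\ge0$ and $L\rho(w)+\gamma\mathbf 1$ is achievable for all $s$. Then projections in some $\mathcal M$ realize $w$, with
$$\operatorname{ht}\big((2-P_a-P_b)^{-1}\big)\le C(\gamma+1)\qquad(a\perp b).\tag{1}$$

We need two lemmas. A *state* $\alpha=(X,U)$ is a square-integrable random vector $X\in\mathbb R^t$ with side information $U$, such that $h(X|U)$ is finite. For $\beta=(Y,V)$, put $\alpha\oplus\beta=(X+Y,(U,V))$, always using independent copies. Put also $\lambda\alpha=(\lambda X,U)$ and
$$\delta(\beta|\alpha)=\tfrac1tI(Y;X+Y|U,V)=\tfrac1t\big[h(X+Y|U,V)-h(X|U)\big].$$
Scaling both states leaves $\delta$ unchanged. Data processing gives $\delta(\beta'|\alpha\oplus\beta)\le\delta(\beta'|\beta)$, and hence the known inequality [16]
$$\delta(\beta'|\alpha)\le\delta(\beta'|\beta)+\delta(\beta|\alpha).\tag{2}$$

Let $G$ be an independent standard Gaussian vector, let $\sigma=2^{-u}$, and define
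$$J_\alpha(u)=\operatorname{Cov}\mathbb E[G\,|\,X+\sigma G,U].$$
This is $\sigma^2$ times the conditional Fisher information matrix. We have $0\preceq J_\alpha\preceq1$, and the error covariance for estimating $X$ is $\sigma^2(1-J_\alpha)$. Data processing gives
$$J_{\alpha\oplus\beta}\preceq J_\alpha,\qquad J_\alpha(u)\preceq4^{u'-u}J_\alpha(u')\quad(u\le u').\tag{3}$$
De Bruijn's identity reads $\frac{d}{du}h(X+\sigma G|U)=-t\,\tau J_\alpha(u)$. It implies
$$\int_{\mathbb R}\tau(J_\alpha-J_{\alpha\oplus\beta})\,du\le\delta(\beta|\alpha).\tag{4}$$

The first lemma says that if $\delta(\beta|\beta)$ is bounded, then $J_\beta$ is nearly a projection at most scales, whatever the block length. It is related to Hochman's inverse theorem and to stability results for the entropy power inequality [17].

**Lemma 2.** $\displaystyle\int_{\mathbb R}\tau\big(J_\alpha(1-J_\beta)\big)\,du\le\delta(\beta|\alpha)+10\,\delta(\beta|\beta)+1$.

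*Proof.* Put $J=J_\beta(u)$, $q=\tau(J-J^2)$ and $\epsilon=\tau(J_\beta-J_{\beta\oplus\beta})(u)$. Let $J',q',\epsilon'$ be their values at $u+\frac12$. By (3), the integrand is at most $\tau(J_\alpha-J_{\alpha\oplus\beta})+q$. By (4), it remains to bound $\int q$.

Let $A=\mathbb E[G|Y+\sigma G,V]$. Define $\tilde A$ likewise, from an independent copy $(\tilde Y,\tilde V)$ and the same $G$. Each has mean-square distance $t\epsilon$ from $\mathbb E[G|Y+\tilde Y+\sigma G,V,\tilde V]$. They are conditionally i.i.d. given $G$, so $\psi=\mathbb E[A|G]$ satisfies $\mathbb E\|A-\psi\|^2\le2t\epsilon$.

The Hermite expansion of $\psi$ has no constant term and has linear term $JG$. Its remainder has mean-square norm at most $tq$.

Write $G=(G_1+G_2)/\sqrt2$ with $G_1,G_2$ independent and standard. Put $A_1=\mathbb E[G_1|Y+\sigma G_1/\sqrt2,V]$ and $\psi_1=\mathbb E[A_1|G_1]$. By symmetry, $\mathbb E[A_1|Y+\sigma G,V]=A/\sqrt2$, so $\mathbb E\langle A_1,A\rangle=t\,\tau J/\sqrt2$. Conditioning on $(G_1,G_2)$ also gives
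$$\mathbb E\langle A_1,A\rangle=\mathbb E\langle\psi_1,\psi\rangle+\mathbb E\langle A_1-\psi_1,A-\psi\rangle .$$
Hermite terms of degree $k$ in $G_1$ and $G$ have correlation factor $2^{-k/2}$. Therefore
$$\frac{\tau J}{\sqrt2}\le\frac{\tau(JJ')}{\sqrt2}+\frac{q+q'}4+\epsilon+\epsilon' .$$
Since $2\tau(JJ')\le\tau J^2+\tau J'^2$, this implies
$$\tfrac17(q+q')\le\tfrac12(\tau J'-\tau J)+\sqrt2(\epsilon+\epsilon').$$
The first term on the right integrates to at most $1/4$ over any interval. Hence (4) gives $\int q\le1+10\,\delta(\beta|\beta)$. ∎

The second lemma carries knowledge from a fine scale to the coarsest one. The loss does not depend on the number of scales crossed.

**Lemma 3.** Let $\mathbb E\|X\|^2\le t$ and $\lambda=2^{-s}$. Let $P$ be a projection and $\Sigma=\lambda^2P+(1-P)$. If $u\in[js,js+1]$ for an integer $j\ge0$, then
$$\tfrac1tI(X;X+\Sigma^{1/2}G|U)\le\delta(\lambda\alpha|\alpha)+4^s\tau\big(P(1-J_\alpha(u))\big)+2 .$$

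*Proof.* For a covariance $B$, let $h_\alpha(B)=\frac1th(X+B^{1/2}G|U)$ and $i(B)=\frac1tI(X;X+B^{1/2}G|U)$. The difference $c(B)=h_{\alpha\oplus\lambda\alpha}(B)-h_\alpha(B)$ decreases in $B$ and lies in $[0,\delta(\lambda\alpha|\alpha)]$.

Put $k_\alpha(\sigma)=h_\alpha(\sigma^2)-h_\alpha(\sigma^2\Sigma)$. This is the information per letter that the noisier observation carries about the additional noise. By data processing and scaling, $k_{\alpha\oplus\lambda\alpha}(\lambda\sigma)\le k_{\lambda\alpha}(\lambda\sigma)=k_\alpha(\sigma)$. Since $\Sigma\succeq\lambda^2$, it follows that
$$k_\alpha(\lambda\sigma)-k_\alpha(\sigma)\le c(\lambda^2\sigma^2\Sigma)-c(\lambda^2\sigma^2)\le c(\lambda^4\sigma^2)-c(\lambda^2\sigma^2).$$
These bounds telescope. Thus $\Delta(\sigma)=i(\sigma^2\Sigma)-i(\sigma^2)=s\,\tau P-k_\alpha(\sigma)$ satisfies
$$\Delta(\sigma_0)\le\Delta(2^{-u})+\delta(\lambda\alpha|\alpha),\qquad\sigma_0=2^{js-u}\in[\tfrac12,1].$$
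At $\sigma=2^{-u}$, with $G'$ an independent copy of $G$, the Gaussian capacity bound gives
$$\Delta(\sigma)\le\tfrac1tI(X;PX+\lambda\sigma G'\,|\,X+\sigma G,U)\le4^s\tau\big(P(1-J_\alpha(u))\big).$$
Finally, $i(\Sigma)\le i(\sigma_0^2\Sigma)\le\Delta(\sigma_0)+\frac12\log5$. ∎

*Proof of Proposition 1.* (a) Use blocks whose length is the size of the projections. Sensor $Z_l$ describes $P_lZ_l$. The helpers $T+Z_a+\lambda Z_b$ and $T+Z_a$ project by $P_a$, and $T-Z_b$ projects by $P_b$.

By subtraction, the destination obtains $P_aT$ when $a\le b$, and both $P_aT$ and $P_bT$ when $a\perp b$. In the second case $P_a+P_b\succeq\eta$ on the sum of the two ranges, since its spectrum there is symmetric about $1$. The target's own sensor describes the remaining orthogonal component.

Quantize each transmitted coordinate with error $\theta4^{-L}$, at rate at most $L+\frac12\log(4/\theta)$. The distortion is $O(\eta^{-2}(\theta4^{-L}+16^{-L}))$. A small constant multiple of $\eta^2$ is a suitable $\theta$, unless $L\le\log(1/\eta)+O(1)$. In that case the targets describe themselves at rate $L$.

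(b) For each $s$, take a code with excess rates at most $\gamma+1$. Let $\Lambda$ denote any bound $C(\gamma+1)$ with $C$ independent of $w,s,t$. Let $M_l$ be the message of sensor $Z_l$, and put $M=(M_l)_l$ and $\alpha_l=(Z_l,M_l)$.

*Entropy bounds.* Split each target into independent Gaussians, $T=T^\circ+2^{-L}G$. The destination estimates $T^\circ$ with distortion at most $4^{1-L}$. By the rate-distortion bound, the messages outside $M$ carry at least $t(L-2)$ bits per target about the $T^\circ$'s, given $M$. Their rates total $L$ per target, up to $\Lambda$.

Fix a target. Let $Y$ be the noiseless observations of its one or two helpers, and let $v$ be the sum of their entries in $\rho$. Bounding the contribution of every other message by its rate gives
$$I(T^\circ;Y|M)\ge t(vL-\Lambda).$$
For $a\le b$, this yields
$$h(Z_a+\lambda Z_b+2^{-L}G|M)\le t(-w_aL+\Lambda).$$
On the other hand, $h(Z_l|M_l)\ge t(-w_lL-\Lambda)$ for every $l$. Hence
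$$\delta(\lambda\alpha_b|\alpha_a)\le\Lambda\quad(\lambda=1,\,2^{-s}),\qquad\int_0^L\tau J_{\alpha_a}\,du\ge w_aL-\Lambda.\tag{5}$$
By the twins and (2), these bounds also hold for $a=b=l$, for every $l$.

For $a\perp b$, we have
$$I(T^\circ;Y|M)\le I(T;Y|M)\le h(T+Z_a)+h(Z_a+Z_b|M)-h(Z_a|M_a)-h(Z_b|M_b),$$
and therefore
$$h(Z_a+Z_b|M)\ge-t\Lambda.\tag{6}$$

*Inclusions.* Write $J_l=J_{\alpha_l}$. By Lemma 2, some $u_0\in\bigcup_{j=1}^{8^s}[js,js+1]$ satisfies $\tau(J_a(1-J_b))(u_0)\le\Lambda8^{-s}$ whenever $a\le b$ or $a=b$. Let $P_l$ be the spectral projection of $J_l(u_0)$ for $[\frac12,1]$. Since $P_l\preceq2J_l(u_0)$ and $1-P_l\preceq2(1-J_l(u_0))$, we obtain, for all $l$ and all $a\le b$,
$$\tau\big(P_a(1-P_b)\big),\quad\tau\big(P_l(1-J_l(u_0))\big),\quad\tau\big((1-P_l)J_l(u_0)\big)\ \le\ \Lambda8^{-s}.\tag{7}$$

*Dimensions.* Put $W(u)=\int_u^{u+s}\tau J_l$. We have $J_{\alpha_l\oplus2^{-s}\alpha_l}(u+s)\preceq J_l(u)$. By (4) and (5), it follows that $W(u')\le W(u)+\Lambda$ for $u'\ge u$. By (3) and (7), $W(u_0-s)\le s(\tau P_l+\Lambda2^{-s})$. Consequently
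$$w_lL-\Lambda\le u_0+\lceil L/s\rceil\big(s\,\tau P_l+\Lambda\big).$$
Since $u_0=o(L)$, we get $\liminf_s\tau P_l\ge w_l$.

*Angles.* Put $\Sigma_l=4^{-s}P_l+1-P_l$. By Lemma 3, revealing $Z_l+\Sigma_l^{1/2}G_l$, with independent $G_l$, gives at most $t\Lambda$ further bits about $Z_l$. After doing this for $a$ and $b$, the entropy of $Z_a+Z_b$ is at most that of a Gaussian with covariance $\Sigma_a+\Sigma_b$. So (6) gives
$$\tau\log(2-P_a-P_b+2\cdot4^{-s})\ge-\Lambda\qquad(a\perp b).$$

Now take an ultraproduct over $s$. The inclusions become exact, and $\tau\log(2-P_a-P_b+\epsilon)\ge-\Lambda$ for every $\epsilon>0$. Letting $\epsilon\to0$ proves (1) and $P_a\wedge P_b=0$. In particular $\tau P_l+\tau P_{\bar l}\le1$, so $\tau P_l=w_l$. ∎

## V. Matrix equations as configurations

A *system* is a finite list of noncommutative integer polynomial equations, together with rational upper bounds in $[0,1]$ on the normalized ranks of some polynomials. We use the classical constructions of von Staudt, which were applied to entropy in [10].

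**Proposition 2.** Every system has a configuration that does not depend on the values of the rank bounds, and a dimension vector affine in these values, such that the following hold.

(a) A real matrix solution with operator norms at most $B$ gives a realization as in Proposition 1(a), with $\eta$ computable from $B$.

(b) A realization in $\mathcal M$ satisfying (1) gives a solution affiliated with a corner of $\mathcal M$. Its heights are at most $C(\gamma+1)$, with $C$ independent of the rank bounds.

*Proof.* By adding variables, assume that all equations are $z=xy$ or $z=x+y$, with a distinguished variable $1$, and that the rank bounds concern variables. Include $x=1x$ and $x=x1$ for every $x$. The notation $A\sqcup B$ imposes $A\perp B$ and denotes a new index above both, whose dimension is the sum of theirs. In any realization it is their direct sum.

Take $E_1,E_2,E_3$ of dimension $1/3$ with $E_1\perp(E_2\sqcup E_3)$. A *graph from $i$ to $j$* is an index $A$ of dimension $1/3$ with $A\le E_i\sqcup E_j$ and $A\perp E_j$. For each variable take graphs $A_x,B_x,C_x$ from $1$ to $2$, from $2$ to $3$, and from $1$ to $3$, respectively. Require $A_1$ and $B_1$ to be graphs in the reverse direction as well. Impose the following constraints.

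- For $z=xy$, require $C_z\le A_y\sqcup B_x$.
- For $z=x+y$, take an index $D\perp(E_2\sqcup E_3)$ of dimension $1/3$ below each of $A_x\sqcup E_3$, $\ C_y\sqcup E_2$ and $C_z\sqcup B_1$.
- For $\operatorname{rk}x\le r$, take an index of dimension $(1-r)/3$ below $E_1$ and $A_x$.

(a) Take enough copies of the solution to make all dimensions integers. Let the $E_i$ be the coordinate subspaces, and put
$$A_x=\{(v,-xv,0)\},\quad B_x=\{(0,v,-xv)\},\quad C_x=\{(v,0,-xv)\},\quad D=\{(v,-xv,-yv)\}.$$
For the rank bounds use subspaces of the kernels. In each $\perp$ pair, some component vanishes on one subspace and carries a computable positive fraction of the norm on the other. This bounds the angle from below.

(b) Regard projections as right ideals. For $a\perp b$, the coordinate map onto $P_b$ along $P_a$ is $\pi=H^{-1}P_b(1-P_a)$, where $H=P_b(2-P_a-P_b)P_b$ is inverted in its corner. Since $\pi\pi^*=H^{-1}$, interlacing and (1) bound the height of $\pi$.

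Thus a graph $A$ defines a map $\phi_A:E_i\to E_j$, of height at most $C(\gamma+1)$, by $v\equiv\phi_Av\pmod A$. By dimension, $A_y+B_x$ meets $E_3$ trivially. So the product constraint gives $\phi_{C_z}=\phi_{B_x}\phi_{A_y}$. In particular, $\phi_{C_x}=\phi_{B_1}\phi_{A_x}=\phi_{B_x}\phi_{A_1}$.

For a sum, the first two inclusions give $v\equiv\phi_{A_x}v+\phi_{C_y}v\pmod D$. The third then gives $\phi_{C_z}=\phi_{C_x}+\phi_{C_y}$. Hence $x\mapsto\phi_{A_1}^{-1}\phi_{A_x}$ solves the equations on $E_1$. The indices below $E_1$ and $A_x$ lie in the kernels, which gives the rank bounds. ∎

We next build two subsystems, each using fresh auxiliary variables whenever it is invoked. They let rank bounds select the equation to be tested. Other fixed systems with a varying parameter appear in [12] and [18].

Enumerate all words in letters $a_1,\dots,a_r$ by $\omega_0=1$ and $\omega_{ri+j}=a_j\omega_i$, for $1\le j\le r$. The subsystem $\mathrm{Word}(y,p)$ requires the letters to commute with $y$ and $c$, and
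$$cy=y^rc,\qquad cp=dp=p,\qquad dy^jc=a_jy^jcd\quad(1\le j\le r).$$
Since $y^{ri+j}p=y^jcy^ip$, induction gives
$$dy^ip=\omega_iy^ip\qquad(i\ge0).\tag{8}$$

In our matrix models, the letters act on a different tensor factor from $y$ and $p$. The operator $y$ shifts finitely many orthogonal copies of the range of the projection $p$, kills the last copy, and preserves their orthogonal complement. For $v=pv$, set $c(y^iv)=y^{ri}v$ and $d(y^iv)=\omega_iy^iv$, and let both vanish on the complement. This solves the subsystem, with $\|c\|\le1$ and $\|d\|$ at most the largest norm of the words used.

Let $k=(n+1)(n+2)/2$. The subsystem $\mathrm{Count}_n$ consists of $\mathrm{Word}(y,p)$, commutation of the letters with $x$ and $p$, and
$$\begin{gathered}xy=yx,\qquad \iota^2=1,\qquad x=\iota y\iota,\qquad y=zx,\qquad yf=fy,\qquad fx=0,\\ 1=f+xx',\qquad f=p+yfy',\qquad(d-1)f=z'y,\\ \operatorname{rk}p\le1/k,\qquad\operatorname{rk}(1-f)\le1-(n+1)/k .\end{gathered}$$
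Only the rank bounds depend on $n$.

**Lemma 4.** Every solution of $\mathrm{Count}_n$ in $\mathcal U$ has $\omega_n=1$. Conversely, real matrices $a_j$ with $\omega_n=1$ extend, after tensoring with $\mathbb R^k$, to a solution whose auxiliary variables have norm at most $2\max_{i\le n}\|\omega_i\|$.

*Proof.* Measure rank in units of $1/k$. The operator $f$ is idempotent, and $1-f$ has the same range as $x$. The range of $f$ has dimension at least $n+1$, and $y$ acts on it with kernel of dimension at most $\operatorname{rk}p\le1$. Therefore $\operatorname{rk}(y^if)\ge n+1-i$, and
$$\operatorname{rk}y^i=\operatorname{rk}(y^if)+\operatorname{rk}(xy^i)\ge n+1-i+\operatorname{rk}y^{i+1}.$$
Summing over $0\le i\le n$ gives $y^{n+1}=0$, and so $x^{n+1}=0$.

It follows that $y^np=fy^n$. This operator has rank at least $1$, so $y^n$ is injective on the range of $p$. Also $(d-1)y^np=z'y^{n+1}=0$. By (8) and injectivity, $(\omega_n-1)p=0$. Iterating the equations for $1$ and $f$ gives $1=\sum_{i,j\le n}x^iy^jp\,y'^jx'^i$. Hence $\omega_n=1$.

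For the converse, identify $\mathbb R^k$ with $\mathbb R[x,y]/(x,y)^{n+1}$, with orthonormal monomials. Let $x,y$ act by multiplication and let $\iota$ interchange them. Let $p$ project onto the constants and $f$ onto the polynomials in $y$. Take $c,d$ as above, and put $x'=x^*$, $y'=y^*$, $z=yx^*$ and $z'=(d-1)fy^*$. ∎

We now fix the system $\mathcal S(n,m)$, for an odd prime $m$. It has three parts.

1. Take $g_1,\dots,g_4$ with $g_j^2=1$, and $3\times3$ matrix units $\varepsilon_{ij}$ that commute with them and satisfy $\sum_i\varepsilon_{ii}=1$. Impose $\mathrm{Count}_n$ on the letters $1\pm\varepsilon_{ij}$ and $1\pm g_l\varepsilon_{ij}$, where $i\ne j$.

2. Take invertible $e_{ij}$, for $1\le i\ne j\le3$, that commute with the $g_l$. Impose the Steinberg relations: $[e_{ij},e_{jk}]=e_{ik}$ for distinct $i,j,k$, and $[e_{ij},e_{kl}]=1$ for $j\ne k$, $i\ne l$. Write $\xi=e_{12}$, $\chi=e_{23}$ and $\zeta=e_{13}$. Impose $\mathrm{Count}_m$ on the single letter $\xi$.

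3. Take an idempotent $p$ that commutes with $\zeta$ and the $g_l$, and a variable $v$, with
$$p\chi=\chi p=p=v(\zeta-1)p,\qquad\operatorname{rk}(1-p)\le1-\tfrac1{3m}.$$
Impose $\mathrm{Word}((1-p)\xi,p)$ on the five letters $1,g_1,\dots,g_4$.

The equations do not depend on $n$ or $m$. Propositions 1 and 2 therefore give one number $N$ and one family $(\mathbf K_s,\mathbf D_s)$.

Products and commutators of elementary matrices implement sums and products of their entries. So from $F$ we can compute an $n$ such that $\omega_n=1+F(g)\varepsilon_{13}$ in part 1. We let $\rho(F,m)$ be the vector $\rho(w)$ associated with $\mathcal S(n,m)$.

## VI. From a bounded gap to unitary solutions

By Lemma 4, part 1 forces $F(g)=0$ and part 2 forces $\xi^m=1$. The commutator relations then give $e_{ij}^m=1$ for all $i\ne j$. By Steinberg's theorem [19], these relations present $\Gamma_m=\mathrm{SL}_3(\mathbb F_m)$. We first make this group unitary at a cost independent of $m$.

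**Lemma 5.** Suppose that a solution of $\mathcal S(n,m)$ in $\mathcal U$ has all heights at most $\Lambda\ge1$. Then some conjugate solution has unitary $e_{ij}$ and all heights at most $C\Lambda$, with $C$ absolute.

*Proof.* Let $\pi$ be the representation of $\Gamma_m$, and let $b_0=(\sum_{g\in\Gamma_m}\pi(g)^*\pi(g))^{1/2}$. This operator has finite height, satisfies $b_0\succeq1$, and conjugates $\pi$ to a unitary representation. Replace every variable $x$ by $b_0xb_0^{-1}$. For large $R$, the bounded invertible operator $b=\min(b_0,R)^{-1}$ then satisfies $\operatorname{ht}(bxb^{-1})\le\Lambda+1$ for every variable, including the inverses of the $e_{ij}$.

Let $\mathsf E$ be the average of conjugation over $\Gamma_m$. The Porta–Recht decomposition [20] writes any positive invertible element as $a\,2^Ya$, where $a$ is positive, invertible and $\mathsf E$-invariant, $Y=Y^*$, and $\mathsf EY=0$. Apply it to $b^*b$.

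For positive definite matrices, $\|\log A-\log B\|_1\le\|\log(A^{-1/2}BA^{-1/2})\|_1$ [21]. This inequality passes to $\mathcal M$. For every generator $u=e_{ij}$, it gives
$$\|u^*Yu-Y\|_1\le2\operatorname{ht}(bub^{-1})+2\operatorname{ht}(bu^{-1}b^{-1})\le4(\Lambda+1).$$

We claim that $\mathsf EY=0$ implies $\|Y\|_1\le C\max_u\|u^*Yu-Y\|_1$. The argument follows [22]. Suppose that $\|Y\|_1=1$ and that the maximum is small. The Mazur map $Y\mapsto Y|Y|^{-1/2}$ is equivariant. It and its inverse are Hölder continuous between the unit balls of $L^1$ and $L^2$, with absolute constants [23]. So the image of $Y$ is almost invariant.

By property (T) of $\mathrm{SL}_3(\mathbb Z)$ [24], this image is close to its group average, uniformly in $m$. Mapping back gives an invariant $Y'$ with $\|Y-Y'\|_1\le\frac14$. Then $\|Y'\|_1=\|\mathsf E(Y'-Y)\|_1\le\frac14$, a contradiction. This proves the claim.

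Thus $\|Y\|_1\le C\Lambda$. Since $b$ is a unitary times $2^{Y/2}a$, we have $\operatorname{ht}(axa^{-1})\le\Lambda+1+\frac12\|Y\|_1$. Conjugation by $a$ fixes the $e_{ij}$. ∎

The last lemma is an averaged form of the classical argument that a bounded orbit has a fixed center. It uses the log-determinant divergence studied in [25].

**Lemma 6.** Fix $\Lambda\ge1$. Suppose that for arbitrarily large $\ell$ there are involutions $g_1,\dots,g_4$ of finite height in some $\mathcal U$, such that $F(g)=0$ and the $5^\ell$ words of length $\ell$ in $g_0=1,g_1,\dots,g_4$ have average height at most $\Lambda$. Then $F$ is approximately solvable.

*Proof.* In the polar decomposition of each $g_j$, clip $|g_j|$ to $[1/R,R]$. As $R\to\infty$, every word and its inverse change by operators of vanishing rank. Their functions $\log^+\mu_\theta$ have a common integrable majorant. Inversion also permutes the original words of length $\ell$.

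We may therefore assume that the $g_j$ are bounded and invertible, that $F(g)$ and $g_j^2-1$ have rank at most $1/\ell$, and that $\operatorname{ht}\omega+\operatorname{ht}\omega^{-1}$ has average at most $3\Lambda$ over words of length $\ell$.

For positive invertible $A,Q\in\mathcal M$, put
$$\varphi(A,Q)=\tau\ln\tfrac{A+Q}2-\tfrac12\tau\ln A-\tfrac12\tau\ln Q .$$
This function is nonnegative and invariant under simultaneous congruence. It satisfies $\varphi(1,\omega\omega^*)\le\operatorname{ht}\omega+\operatorname{ht}\omega^{-1}$.

Let $\Psi_k(A)$ be the average of $\varphi(A,\omega\omega^*)$ over words of length $k$, and let $\nu_k=\inf\Psi_k$. Then
$$\Psi_{k+1}(A)=\tfrac15\sum_{j=0}^4\Psi_k\big(g_j^{-1}A(g_j^{-1})^*\big),$$
so $0=\nu_0\le\dots\le\nu_\ell\le3\Lambda$. Choose $k<\ell$ and $A$ with $\Psi_{k+1}(A)\le\nu_k+4\Lambda/\ell$. All five values of $\Psi_k$ above are then at most $\nu_k+\epsilon$, where $\epsilon=20\Lambda/\ell$.

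Replace $g_j$ by $A^{-1/2}g_jA^{1/2}$, and apply the congruence by $A^{-1/2}$ to the operators $Q$ that define $\Psi_k$. This preserves the rank bounds and makes $A=1$.

Fix $j$, write $(g_j^*g_j)^{-1}=e^Y$, and put $f(\theta)=\Psi_k(e^{\theta Y})$. With $S=(1+e^{-\theta Y/2}Qe^{-\theta Y/2})^{-1}$, direct differentiation gives
$$f=\operatorname{avg}_Q\big[-\tfrac12\tau\ln\big(4S(1-S)\big)\big],\qquad f''=\operatorname{avg}_Q\|S^{1/2}Y(1-S)^{1/2}\|_2^2 .$$
We have $f(0),f(1)\le\nu_k+\epsilon$ and $f(\frac12)\ge\nu_k$. So some $\theta\in[0,1]$ has $f''(\theta)\le8\epsilon$, and convexity gives $f(\theta)\le3\Lambda+\epsilon$. By Markov's inequality, a single $Q$ satisfies both
$$\|S^{1/2}Y(1-S)^{1/2}\|_2^2\le24\epsilon,\qquad-\tau\ln\big(4S(1-S)\big)\le6(3\Lambda+\epsilon).$$

The second inequality bounds the heights of $S^{-1/2}$ and $(1-S)^{-1/2}$. It therefore bounds each of their singular numbers, uniformly in $\ell$. The first inequality then shows that $Y\to0$ in measure as $\ell\to\infty$.

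Hence $g_j-u_j\to0$ in measure, where $u_j$ is the unitary part of $g_j$. The operators $F(u)$ and $u_j^2-1$ tend to zero in measure. They are uniformly bounded, so they also tend to zero in $\|\cdot\|_2$. Round the $u_j$ to Hermitian unitaries and lift them to matrices. ∎

*Proof of Theorem 2.* (a) Let $g$ solve $F=0$ on a real space $V$. Work on the tensor product of $V$, $\mathbb R^3$, the regular representation of $\Gamma_m$, and the two spaces supplied by Lemma 4. Parts 1 and 2 of $\mathcal S(n,m)$ then hold.

For part 3, let $p$ be the spectral projection for $\chi=1$ and $\operatorname{Re}\zeta\le0$. This projection is real. The joint spectrum of $(\chi,\zeta)$ is uniform on pairs of $m$th roots of unity, so $\tau p\ge(m-1)/(2m^2)\ge1/(3m)$. On the range of $p$, the operator $\zeta-1$ has an inverse $v$ of norm at most $1$.

Since $\xi\chi=\zeta\chi\xi$, the ranges of $\xi^ip$, for $0\le i<m$, are mutually orthogonal. The operator $(1-p)\xi$ shifts them, kills the last, and preserves their complement. So the Word subsystem is solvable.

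All norms are bounded by a computable function of $n$, independently of $m$ and $V$. Propositions 2(a) and 1(a) now give $c(F)$.

(b) We may assume $\gamma\ge0$. Fix $m$. Propositions 1(b) and 2(b), followed by Lemma 5, give a solution of $\mathcal S(n,m)$ with unitary $e_{ij}$ and heights at most $\Lambda=C(\gamma+1)$. The constant $C$ does not depend on $m$. This solution has $F(g)=0$.

Consider the variables $p,v,d$ of part 3. From $\xi^i\chi=\zeta^i\chi\xi^i$ we get $(\zeta^i-1)p\xi^ip=0$. For $0<i<m$, the operator $\zeta$ is a power of $\zeta^i$. Thus $p\xi^ip=v(\zeta-1)p\xi^ip=0$. Hence $((1-p)\xi)^ip=\xi^ip$, and (8) becomes
$$d\,\xi^ip=\xi^i\omega_ip\qquad(0\le i<m),$$
where $\omega_i$ is now a word in $1,g_1,\dots,g_4$.

Let $P$ be the range projection of $p$. Its range is invariant under the $g_j$, and it lies in the spectral subspace where $\chi=1$ and $\zeta\ne1$. The projections $\xi^iP\xi^{-i}$ are therefore mutually orthogonal. On their sum, $d$ is unitarily equivalent to $\bigoplus_{i<m}\omega_iP$. Writing $\operatorname{ht}_P$ for height in the corner of $P$, we obtain
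$$\Lambda\ge\operatorname{ht}d\ge\frac1{3m}\sum_{i<m}\operatorname{ht}_P(\omega_iP).$$

Let $\ell$ be the largest integer with $5^{\ell+1}\le m$. All $5^\ell>m/25$ words of length $\ell$ occur in this sum, so their average height is at most $75\Lambda$. Letting $m\to\infty$ and applying Lemma 6 to the involutions $g_jP$ shows that $F$ is approximately solvable. ∎

## VII. Conclusions

For a sufficiently large fixed number of Gaussian sensors, no effective family of converse bounds comes within a constant of the rate region for all covariances and distortions. This holds with orthogonal links, and when each sensor observes only a combination of at most three independent signals plus weak noise.

We have not computed $N$. The result concerns the whole region, not the sum rate, and it does not preclude fixed gaps for few sensors or for structured correlations such as the tree models suggested in [2]. It shows that some restriction of this kind is necessary.
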